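# THE ERROR SPECTRUM OF THE LOOK AHEAD ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Under $V$-uniform ergodicity and a moment bound, the scaled squared error of the look ahead estimator of a stationary density converges to a weighted sum of chi-square variables. We compare the weights with those obtained from independent draws. If the canonical correlations between successive states are summable and below one, the ratios of the weights tend to one, and their product is a Fredholm determinant. We verify these conditions for autoregressions with nondegenerate additive Gaussian shocks whose drift obeys the usual growth restriction and is Lipschitz up to a sublinear term. The growth restriction alone does not suffice. Within this class, we find the exact decay exponent of the weights for Lipschitz drifts asymptotic to an invertible stable matrix, and a sharp theta function bound for scalar contractions.

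KEYWORDS: Markov processes, simulation, covariance operators, eigenvalues, canonical correlations.

## 1. INTRODUCTION

A DENSITY COMPUTED BY SIMULATION is of limited use without some account of its error. For the look ahead estimator of Glynn and Henderson (2001), Stachurski and Martin (2008) supplied one: the squared norm of the error, suitably scaled, is asymptotically a weighted sum of chi-square variables. The weights are defined through a series involving every iterate of the transition density. This paper asks how large the individual weights are, and how much they owe to serial dependence in the simulation.

To state the question, let $p$ be a density kernel on $\mathbb X\subset\mathbb R^k$ with iterates $p^t$ and stationary density $\psi$. We maintain the hypotheses of Stachurski and Martin (2008, Theorem 2). Thus there are a $\psi$-integrable function $V\ge1$ and constants $\alpha<1$ and $C<\infty$ such that, for all $x$ and $t$,

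$$\int V(y)\,|p^t(x,y)-\psi(y)|\,dy\le C\alpha^tV(x),\qquad \int p(x,y)^2\psi(y)\,dy\le V(x).\tag{1}$$

Given a time series $(X_t)$ generated by $p$, the estimator is

$$\psi^n(y):=\frac1n\sum_{t=1}^np(X_t,y).$$

Let $\mathcal H:=L_2(\mathbb X,\psi)$, with norm $\|\cdot\|$. For $t\ge0$, let $\Gamma_t$ be the integral operator on $\mathcal H$ with kernel

$$\Gamma_t(y,y'):=\int p(x,y)p^{t+1}(x,y')\psi(x)\,dx-\psi(y)\psi(y').$$

Their Corollary 1 states that

$$n\|\psi^n-\psi\|^2\stackrel{\mathcal D}{\to}\sum_\ell\lambda_\ell Z_\ell^2,\tag{2}$$

where the $Z_\ell$ are independent standard normal and $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of $\Gamma:=\Gamma_0+\sum_{t\ge1}(\Gamma_t+\Gamma_t^*)$. We call $(\lambda_\ell)$ the *error spectrum*.

The natural benchmark is the estimator $\tilde\psi^n$ that applies the same formula to $n$ independent draws from $\psi$. It satisfies (2) with the positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $\Gamma_0$ in place of $(\lambda_\ell)$.

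A leading example, and the one used by Stachurski and Martin, is

$$X_{t+1}=\mu(X_t)+\Sigma U_{t+1},\qquad (U_t)\overset{\text{IID}}{\sim}N(0,I_k),\tag{3}$$

where $\Sigma$ is invertible and $\mu$ is measurable. As they observe, this model meets their hypotheses if, for some norm $|\cdot|_*$ and constants $a<1$ and $b<\infty$,

$$|\mu(x)|_*\le a|x|_*+b\qquad(x\in\mathbb R^k).\tag{4}$$

The notion of an effective sample size suggests that dependence should multiply all the weights by a roughly common factor. We show that, for a large class of models, it instead changes the whole spectrum by a finite total amount, in the sense that $\sum_\ell|\log(\lambda_\ell/\kappa_\ell)|<\infty$. Section 2 proves this under a condition on canonical correlations and evaluates $\prod_\ell\lambda_\ell/\kappa_\ell$. Section 3 contains the main result, which is that (3) and (4) imply the condition whenever $\mu$ is Lipschitz up to a sublinear term. It also gives a counterexample for general $\mu$ and two explicit descriptions of the spectrum. Proofs are in the Appendix.

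Later work on the estimator has widened its scope (Braun, Li, and Stachurski (2012)) and, on discrete state spaces, compared mean squared errors across look ahead horizons (Azaïs, Henry, and Péchoux (2026)). The mean squared error concerns only the sum of the weights. We know of no earlier study of the individual $\lambda_\ell$.[1]

[1] Eigenvalues of smoothing kernels such as $\Gamma_0$ are a classical subject (Widom (1964)). Mollenhauer, Klus, Schütte, and Koltai (2022) use decay bounds for Gaussian kernels in a time series setting. Hong, Lifshits, and Nazarov (2016) study weighted sums of squares whose terms are dependent across $\ell$, which is a different problem.

## 2. ERROR SPECTRUM, GENERAL KERNELS

Let $Pf(x):=\int p(x,y)f(y)\,dy$. This is a contraction on $\mathcal H$ that preserves the subspace $\mathcal H_0$ of functions with mean zero. When $P$ is compact, its singular values $\rho_1\ge\rho_2\ge\cdots$ on $\mathcal H_0$ are the *canonical correlations* between functions of $X_t$ and functions of $X_{t+1}$ under stationarity.

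Let $\mathcal F$ be the closure of $P\mathcal H_0$, which is the space of centered one-step forecasts. Let $Q:\mathcal F\to\mathcal F$ be the restriction of $P$.

In the look ahead estimator, one kernel both moves the state and smooths the sample. This ties the small eigenvalues of $\Gamma_0$ to features of the state that have little effect on the next period. The link weakens where $\psi$ is small. To measure the loss, let $\eta(u)$ be the operator norm of $f\mapsto\mathbb 1\{\psi<u\}P^*f$ on $\mathcal H_0$.

THEOREM 1: *Let (1) hold, let $P$ be compact, and let $\rho_1<1$. Then $\Gamma$ and $\Gamma_0$ both have rank $\dim\mathcal F$, and the following statements are true.*[2]

(i) *$\lambda_\ell/\kappa_\ell\to1$ as $\ell\to\infty$.*

(ii) *For every set $\mathcal I$ of $m$ indices,*

$$\sum_{\ell\in\mathcal I}\Big|\log\frac{\lambda_\ell}{\kappa_\ell}\Big|\le\sum_{j=1}^m\log\frac{1+\rho_j}{1-\rho_j}.$$

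(iii) *If $\sum_j\rho_j<\infty$, then, with $\det$ denoting the Fredholm determinant,*

$$\prod_\ell\frac{\lambda_\ell}{\kappa_\ell}=\Delta:=\frac{\det(I-Q^*Q)}{\det(I-Q)^2}\in(0,\infty).$$

(iv) *For every $u>0$ such that $\eta(u)+\sqrt{\kappa_\ell}/u<1$,*

$$\lambda_\ell\le\kappa_\ell\big(1-\eta(u)-\sqrt{\kappa_\ell}/u\big)^{-2}.$$

Part (iv) involves no mixing rate. For example, if $\psi\ge u$ on $\mathbb X$, then $\eta(u)=0$. A weight with $\kappa_\ell$ much smaller than $u^2$ can then hardly be inflated, however close $\rho_1$ is to one.

The constant $\Delta$ depends only on the dynamics. The proofs of (i)–(iii) apply unchanged, and give the same $\Delta$, if the error is measured in $L_2(\mathbb X,w)$ for any $w>0$ with $\iint p(x,y)^2\psi(x)w(y)\,dx\,dy<\infty$.[3] The constant also measures how dependence changes the chance of an unusually accurate simulation.

COROLLARY 1: *Under the hypotheses of Theorem 1(iii),*

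$$\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\frac{\mathbb P\{n\|\psi^n-\psi\|^2\le\varepsilon\}}{\mathbb P\{n\|\tilde\psi^n-\psi\|^2\le\varepsilon\}}=\Delta^{-1/2}.$$

[2] If $\dim\mathcal F<\infty$, both lists of eigenvalues are finite and (i) is vacuous.

[3] Once $\Gamma$ is factored as in (8) below, (i) and (iii) are in the spirit of the perturbation theory in Gohberg and Krein (1969), and (ii) is a relative of Tung's (1964) Harnack inequality for matrix determinants. We give one direct argument for all three.

## 3. ERROR SPECTRUM, NONLINEAR AUTOREGRESSIONS

Now consider (3). Its stationary density is the convolution of a Gaussian density with the law of $\mu(X_t)$, which is sub-Gaussian under (4).

The canonical correlations between a sub-Gaussian signal and its sum with Gaussian noise are square summable when the variance proxy of the signal is below the noise variance. For larger signals this can fail. See Goldfeld, Greenewald, Niles-Weed, and Polyanskiy (2020) and Block, Jia, Polyanskiy, and Rakhlin (2022). Their condition excludes persistent models, since even a scalar linear autoregression meets it only when its coefficient is below $1/\sqrt2$ in modulus.

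We use the dynamics to remove any restriction on the size of the signal. With $|\cdot|$ the Euclidean norm, assume that

$$\mu(x)=\mu_1(x)+o(|x|)\quad(|x|\to\infty)\qquad\text{for some Lipschitz map }\mu_1.\tag{5}$$

The Lipschitz constant is arbitrary. Condition (5) allows multiple steady states, kinks, and bounded jumps.

The obstacle to compactness is an isolated concentration of mass far out in the tail. Under (4), a distant point is reached mainly by paths with large recent shocks. Shrinking these shocks by a fraction $\delta$ raises the log probability of the path at first order in $\delta$. Under (5), the resulting displacement can be undone by one more shock at a cost of second order. The tail therefore contains no isolated concentrations, which leads to the following result.

THEOREM 2: *Let $p$ be the kernel of (3), and let (4) and (5) hold. Then $P$ is compact, $\rho_1<1$, and there are positive constants $c$ and $C$ such that*

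$$\rho_j\le C\exp(-cj^{1/k})\qquad(j\ge1).$$

*All conclusions of Theorem 1 and Corollary 1 therefore hold. Moreover,*

$$\lambda_\ell\le C\exp(-c\ell^{1/k})\qquad\text{and}\qquad\lambda_\ell/\kappa_\ell\le1+C\exp(-c\ell^{1/k}).$$

The last bound is one-sided. We do not claim the same rate from below.

Condition (4) by itself gives (5) with $O(|x|)$ in place of $o(|x|)$. That is not enough.

PROPOSITION 1: *There is a model (3) on $\mathbb R^2$ that satisfies (4) and for which $\liminf_\ell\lambda_\ell/\kappa_\ell=0$.*

When $\mu$ is asymptotically linear, the decay exponent can be computed. Let $M$ be an invertible matrix with spectral radius below one, and put

$$\Omega:=\sum_{t\ge1}M^t\Sigma\Sigma^\top(M^t)^\top.$$

Let $v_1,\dots,v_k$ be the eigenvalues of $(\Sigma\Sigma^\top)^{-1}\Omega$, and define $\omega_i>0$ by

$$\cosh^2\omega_i=\Big(1+\frac1{2v_i}\Big)\Big(1+\frac1{2(1+v_i)}\Big).\tag{6}$$

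THEOREM 3: *In (3), let $\mu$ be Lipschitz with $\mu(x)=Mx+o(|x|)$, where $M$ is as above. Then*

$$-\log\lambda_\ell\sim2\,(k!\,\omega_1\cdots\omega_k\,\ell)^{1/k}\qquad(\ell\to\infty).$$

Changing $\mu$ on a bounded set can create poverty traps and make mixing very slow. So long as $\mu$ remains Lipschitz, the exponent is unaffected.

Finally, for scalar contractions the total effect of dependence has a sharp bound. For $|q|<1$, Gauss's identity states that

$$\vartheta(q):=\sum_{n\in\mathbb Z}(-1)^nq^{n^2}=\prod_{j\ge1}\frac{1-q^j}{1+q^j}.$$

THEOREM 4: *In (3), let $k=1$ and let $\mu$ be Lipschitz with constant $a\in(0,1)$. Then the bound in Theorem 1(ii) holds with $a^j$ in place of $\rho_j$. In particular,*

$$\frac{1-a}{1+a}\le\frac{\lambda_\ell}{\kappa_\ell}\le\frac{1+a}{1-a}\qquad\text{and}\qquad\sum_\ell\Big|\log\frac{\lambda_\ell}{\kappa_\ell}\Big|\le-\log\vartheta(a).\tag{7}$$

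*If $\mu(x)=qx$ with $0<|q|<1$, then $\Delta=1/\vartheta(q)$. Hence the bound on the sum in (7) is attained by $\mu(x)=ax$.*

The first bound in (7) controls every quantile of the limit in (2) without any estimate of a long-run covariance. For the linear model, the limit in Corollary 1 is $\sqrt{\vartheta(q)}$. This is about $2.7\times10^{-5}$ when $q=0.9$ and about $2.3$ when $q=-0.9$.

## APPENDIX

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### Proof of Theorem 1

Define $A:\mathcal H\to\mathcal H_0$ by

$$Ah(x):=\int[p(x,y)-\psi(y)]h(y)\psi(y)\,dy.$$

By (1), $A$ is Hilbert–Schmidt. Fubini's theorem gives $\Gamma_t=A^*P^tA$ and

$$A^*f(y)=\int p(x,y)f(x)\psi(x)\,dx=\psi(y)P^*f(y)\qquad(f\in\mathcal H_0).$$

Thus $A^*$ and $P^*$ have the same null space in $\mathcal H_0$, and the range of $A$ is dense in $\mathcal F$.

For $r\in[0,1]$, define the following operators on $\mathcal F$:

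$$J_r:=(I-rQ)^{-1},\qquad D_r:=(I-r^2Q^*Q)^{1/2},\qquad \tilde D_r:=(I-r^2QQ^*)^{1/2}.$$

They are boundedly invertible, uniformly in $r$, because $\|Q\|\le\rho_1<1$. Multiplying out shows that

$$S_r:=J_r+J_r^*-I=J_r^*D_r^2J_r=J_r\tilde D_r^2J_r^*,\qquad \Gamma_0=A^*S_0A,\qquad\Gamma=A^*S_1A.\tag{8}$$

In particular, $cI\le S_r\le CI$, so $A^*S_rA$ has rank $\dim\mathcal F$. Let $\lambda_\ell(r)$ be its positive eigenvalues in decreasing order. By the min-max principle, each $\log\lambda_\ell(r)$ is Lipschitz in $r$.

Fix $r<1$. For a smooth symmetric family, the right derivatives of the eigenvalues issuing from an isolated eigenvalue of finite multiplicity are the eigenvalues of the derivative of the family, compressed to that eigenspace (Kato (1976, Sections II.5.4 and VII.1.3)). Choose orthonormal eigenvectors $h_\ell$ of $A^*S_rA$ that diagonalize these compressions, and set

$$e_\ell:=\lambda_\ell(r)^{-1/2}S_r^{1/2}Ah_\ell.$$

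The $e_\ell$ form an orthonormal basis of $\mathcal F$, since $S_r^{1/2}A$ has dense range. As $dJ_r/dr=J_rQJ_r$, the right derivative satisfies

$$\frac{d}{dr}\log\lambda_\ell(r)=2\langle e_\ell,Y_re_\ell\rangle,\qquad Y_r:=S_r^{-1/2}J_rQJ_rS_r^{-1/2}.\tag{9}$$

By (8), the operators $S_r^{-1/2}J_r\tilde D_r$ and $D_rJ_rS_r^{-1/2}$ are orthogonal. Hence $Y_r$ has the same singular values as

$$\tilde D_r^{-1}QD_r^{-1}=Q(I-r^2Q^*Q)^{-1}.$$

These are $s_j/(1-r^2s_j^2)$, where $s_j\le\rho_j$ are the singular values of $Q$.

Since $Y_r$ is compact, the derivative in (9) tends to zero as $\ell\to\infty$ for each $r$. It is also uniformly bounded. Integration over $[0,1]$ gives (i).

By Ky Fan's inequality, $\sum_{\ell\in\mathcal I}|\langle e_\ell,Y_re_\ell\rangle|$ is at most the sum of the $m$ largest singular values of $Y_r$. This gives (ii), because

$$\int_0^1\frac{2s}{1-r^2s^2}\,dr=\log\frac{1+s}{1-s}.$$

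If $\sum_j\rho_j<\infty$, then $Q$ is trace class. Summing (9) over $\ell$ yields

$$2\operatorname{tr}Y_r=\operatorname{tr}\Big(S_r^{-1}\frac{dS_r}{dr}\Big)=\frac d{dr}\log\det S_r.$$

The Ky Fan bound justifies exchanging the sum with the integral over $r$. Therefore $\prod_\ell\lambda_\ell/\kappa_\ell=\det S_1$, which equals $\Delta$ by (8). This proves (iii).

For (iv), note that the $\lambda_\ell$ are also the eigenvalues of $S_1^{1/2}AA^*S_1^{1/2}$. Hence, for every subspace $E$ of codimension $\ell-1$ in $\mathcal F$,

$$\lambda_\ell\le\sup_{0\ne f\in E}\frac{\|A^*f\|^2}{\langle f,S_1^{-1}f\rangle}.$$

Take $E$ orthogonal to the first $\ell-1$ eigenvectors of $AA^*$, and let $f\in E$ have norm one. Then $\|A^*f\|\le\sqrt{\kappa_\ell}$. Since $A^*f=\psi P^*f$, splitting according to whether $\psi\ge u$ gives

$$\|Q^*f\|\le\|P^*f\|\le\sqrt{\kappa_\ell}/u+\eta(u).$$

Finally, $\langle f,S_1^{-1}f\rangle=\|D_1^{-1}(f-Q^*f)\|^2\ge(1-\|Q^*f\|)^2$. This proves (iv). ∎

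### Proof of Corollary 1

The case $\mathcal F=\{0\}$ is trivial. Otherwise both limit laws are continuous, and the inner limit is

$$\frac{\mathbb P\{\sum_\ell\lambda_\ell Z_\ell^2\le\varepsilon\}}{\mathbb P\{\sum_\ell\kappa_\ell Z_\ell^2\le\varepsilon\}}.$$

Li's (1992) comparison theorem states that this ratio tends to $\prod_\ell(\kappa_\ell/\lambda_\ell)^{1/2}$ for any positive summable sequences with $\sum_\ell|1-\lambda_\ell/\kappa_\ell|<\infty$. That condition follows from Theorem 1(ii). For finite sequences, the same limit is a ratio of volumes of ellipsoids. ∎

### Notation for the model (3)

The change of variables $x\mapsto\Sigma^{-1}x$ multiplies all $\lambda_\ell$ and $\kappa_\ell$ by one constant. It preserves the $\rho_j$, the $v_i$, and the hypotheses. We therefore take $\Sigma=I$.

Let $\phi_s$ be the $N(0,sI)$ density, with $\phi:=\phi_1$, and let $B(u,r)$ be the closed Euclidean ball. Take $(X_t)_{t\in\mathbb Z}$ stationary, and let $\nu$ be the law of $W_t:=\mu(X_t)$. Then $\psi=\nu*\phi$, and so

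$$ce^{-|y|^2}\le\psi(y)\le C.\tag{10}$$

Iterating (4) gives $|X_0|_*\le\sum_{t\ge0}a^t(b+|U_{-t}|_*)$ almost surely. By Jensen's inequality, $\mathbb Ee^{c|X_0|^2}$ and $\mathbb Ee^{c|W_0|^2}$ are finite for some $c>0$.

Since $W_t=\mu(W_{t-1}+U_t)$, we can write $W_T=F_T(W_0,U)$, where $U:=(U_1,\dots,U_T)$ is independent of $W_0$. By (4), there is a constant $K$, independent of $T$, such that

$$|F_T(w,z)|\le K(a^T|w|+|z|+1)\qquad(w\in\mathbb R^k,\ z\in\mathbb R^{kT}).\tag{11}$$

### Proof of Theorem 2

*Step 1: The tail has no isolated concentrations.* We claim that there is an $\varepsilon\in(0,1)$ such that, whenever $R:=|u|$ is large enough,

$$\nu(B(u,1))\le2e^{-2r^2}\nu(B(u,r))\qquad\text{for }r=\varepsilon R\text{ or for }r=2R.\tag{12}$$

Choose $\beta$ so that $\mathbb P\{|W_0|>\beta R\}\le e^{-9R^2}$ for large $R$. Then fix $T$ with $Ka^T\beta\le1/4$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{kT}$. For large $R$, we have $\gamma\{|z|>5R\}\le e^{-9R^2}$.

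For $|w|\le\beta R$, put

$$E_w:=\{z:|z|\le5R,\ F_T(w,z)\in B(u,1)\}.$$

By (11), every $z\in E_w$ satisfies $R-1\le R/4+K|z|+K$. Hence $|z|\ge R/(2K)$ for large $R$. For $\delta\in(0,1)$, a change of variables now gives

$$\gamma((1-\delta)E_w)\ge(1-\delta)^{kT}\exp\Big(\frac{\delta R^2}{8K^2}\Big)\gamma(E_w).\tag{13}$$

Next compare the paths $(w_t)$ and $(w_t')$ that start at $w$ and are driven by $z\in E_w$ and by $(1-\delta)z$. By (11), all arguments of $\mu$ along these paths are $O(R)$. The function $\mu-\mu_1$ is locally bounded by (4), so by (5) it is uniformly $o(R)$ at such arguments. With $L$ the Lipschitz constant of $\mu_1$,

$$|w_t-w_t'|\le L\big(|w_{t-1}-w_{t-1}'|+5\delta R\big)+o(R).$$

It follows that $|w_T-w_T'|\le L'\delta R+o(R)$, uniformly in $w$ and $z$, where $L':=1+5\sum_{t=1}^TL^t$.

Set $\varepsilon:=2L'\delta$, and fix $\delta$ so small that $\varepsilon<1$ and $\delta/(8K^2)\ge3\varepsilon^2$. For large $R$, the map $F_T(w,\cdot)$ sends $(1-\delta)E_w$ into $B(u,\varepsilon R)$. By (13),

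$$\gamma(E_w)\le e^{-2\varepsilon^2R^2}\gamma\{z:F_T(w,z)\in B(u,\varepsilon R)\}.$$

Integrating against $\nu(dw)$ and using stationarity gives

$$\nu(B(u,1))\le e^{-2\varepsilon^2R^2}\nu(B(u,\varepsilon R))+2e^{-9R^2}.$$

For large $R$, we have $\nu(B(u,2R))\ge\nu(B(0,R))\ge1/2$. The last term is then at most $e^{-8R^2}\nu(B(u,2R))$, and (12) follows.

*Step 2: A weighted Hilbert–Schmidt bound.* We show that, for some $c>0$,

$$\iint e^{c(|w|^2+|y|^2)}\frac{\phi(y-w)^2}{\psi(y)}\,dy\,\nu(dw)<\infty.\tag{14}$$

For any $w$ and any $s>0$,

$$\psi(y)\ge c\,\nu(B(w,s))\exp\big(-\tfrac12(|y-w|+s)^2\big).$$

Since $-d^2+(d+s)^2/2\le-d^2/4+3s^2/2$, this implies

$$\nu(B(w,s))\frac{\phi(y-w)^2}{\psi(y)}\le C\exp\big(\tfrac32s^2-\tfrac14|y-w|^2\big).\tag{15}$$

For $w$ in a bounded set, (15) with a fixed large $s$ shows that the contribution to (14) is finite when $c$ is small.

Now let $w\in B(u,1)$ with $R=|u|$ large. Take $r$ from (12) and $s=r+1$, so that $B(u,r)\subset B(w,s)$. Then

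$$\begin{aligned}\nu(B(u,1))\frac{\phi(y-w)^2}{\psi(y)}&\le C\exp\big(-2r^2+\tfrac32(r+1)^2-\tfrac14|y-w|^2\big)\\&\le C\exp\big(-\tfrac14\varepsilon^2R^2-\tfrac14|y-w|^2\big).\end{aligned}$$

For small $c$, the ball $B(u,1)$ thus contributes at most $Ce^{-\varepsilon^2R^2/8}$ to (14). Summing over a lattice of centers whose unit balls cover $\mathbb R^k$ proves (14).

*Step 3: Approximation by finite rank.* An operator $f\mapsto\int g(\mu(\cdot),y)f(y)\,dy$ on $\mathcal H$ has squared Hilbert–Schmidt norm $\iint g(w,y)^2\psi(y)^{-1}\,dy\,\nu(dw)$. The operator $P$ corresponds to $g(w,y)=\phi(y-w)$.

Given an integer $N\ge1$, put $R^2:=N/e^2$. On the set $\{|w|\le R,\ |y|\le R\}$, replace the factor $e^{w^\top y}$ in $\phi(y-w)$ by its Taylor polynomial of degree $N-1$. Off this set, replace $g$ by zero. The resulting operator has rank at most $N^k$.

On the set, the error in $g$ is at most $R^{2N}/N!\le e^{-N}$. By (10) and (14), the total squared Hilbert–Schmidt error is at most

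$$CR^ke^{R^2-2N}+Ce^{-cR^2}.$$

Hence $P$ is compact and $\rho_{N^k+1}\le Ce^{-cN}$. This is the stated bound on $\rho_j$.

By compactness, $\rho_1=1$ would give a nonzero $f\in\mathcal H_0$ with $\|Pf\|=\|f\|$. Then $f(X_1)$ would have zero variance given $X_0$. Since $p>0$, the function $f$ would be constant, a contradiction.

*Step 4: The bounds on $\lambda_\ell$.* From $A^*=\psi P^*$ and (10), we get $\kappa_\ell\le C\rho_\ell^2$. On $\{\psi<u\}$, (10) gives $e^{-|y|^2}\le Cu$, so (14) yields $\eta(u)\le Cu^c$. Apply Theorem 1(iv) with $u=\kappa_\ell^{1/4}$. This proves both bounds for large $\ell$, and enlarging $C$ covers the rest. ∎

### Proof of Proposition 1

We use widely separated atoms, as in the static example of Goldfeld et al. (2020), and let the process visit them in a nearly fixed order.

Let $r_j:=100^j$ for $j\ge1$, and let $\mu(x):=(0,m(x))$, where $m$ is defined by the first applicable rule:

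- If $|x_2-v|\le r_j$ for some $j$ and $v\in\{16r_j,8r_j\}$, then $m(x):=v/2$.
- If $x_1\in[r_j,r_j+1]$ for some $j$, then $m(x):=16r_j$.
- Otherwise $m(x):=0$.

Condition (4) holds with $|x|_*=32|x_1|+|x_2|$ and $a=4/7$. Identify $W_t$ with its second coordinate. It takes values in $\{0\}\cup\bigcup_jE_j$, where $E_j:=\{16r_j,8r_j,4r_j\}$.

From any state, $W$ is at $0$ three steps later with probability at least $1/2$. It is therefore $\varphi$-mixing at a geometric rate. Ibragimov's (1962) inequality bounds correlations between past and future by twice the square root of the mixing coefficient. Hence the long-run variance of any $g(W_{t-1},W_t)$ is at most $C\,\mathbb Eg(W_0,W_1)^2$.

Let $q_j:=\mathbb P\{r_j\le Z_1\le r_j+1\}$. Then $e^{-r_j^2}=o(q_j)$ and $\sum_{i>j}q_i^2=o(q_j^2)$. The two coordinates of $X_t$ are independent, so $\nu\{16r_j\}$ is a fixed positive multiple of $q_j$.

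For $v\in\{16r_j,8r_j\}$, the chain moves from $v$ to $v/2$ with probability $1-o(1)$. Reaching $v/2$ from any other state requires a shock of size at least $3r_j$. Thus every point of $E_j$ has mass between $cq_j$ and $Cq_j$, and

$$\mathbb E\big(\mathbb 1\{W_0=v\}-\mathbb 1\{W_1=v/2\}\big)^2=o(q_j).$$

Shifting one term in time changes partial sums by a bounded amount. It follows that $\mathbb 1\{W_t=v\}-\mathbb 1\{W_t=v/2\}$ has long-run variance $o(q_j)$.

Write $\xi_v:=\phi(\cdot-(0,v))$. Each $v\in E_j$ is at distance at least $3r_j$ from every other atom. Therefore

$$\|\xi_v\|^2=C\sum_{v'}\nu\{v'\}e^{-(v-v')^2/3}\le Cq_j.$$

Let $h\in\mathcal H$ be a unit vector orthogonal to $\xi_0$, to each $\xi_v$ with $v\in E_1\cup\dots\cup E_{j-1}$, and to $\sum_{v\in E_j}\xi_v$. These are $3j-1$ constraints. The number $\langle h,\Gamma h\rangle$ is the long-run variance of $g(W_t)$, where $g(v):=\langle\xi_v,h\rangle$.

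The part of $g$ on $E_j$ sums to zero. It is therefore a combination of the two differences of indicators above, with coefficients $O(\sqrt{q_j})$. The rest of $g$ has second moment at most $C\sum_{i>j}q_i^2$. By the min-max principle, $\lambda_{3j}=o(q_j^2)$.

Finally, let $f$ be a function of $W_0$ with mean zero, supported on $\{0\}\cup E_1\cup\dots\cup E_j$. Such functions form a space of dimension $3j$. With $b_v:=f(v)\nu\{v\}$,

$$A^*f=\sum_vb_v\xi_v,\qquad\|f\|^2\le Cq_j^{-1}\sum_vb_v^2.$$

On the unit balls around these atoms, $\psi\ge cq_j$. The atoms are at least $400$ apart. By the Schur test, for $|z|\le1$ the matrix $[\phi((0,v-v')+z)]_{v,v'}$ differs from $\phi(z)I$ by at most $\phi(z)/2$ in norm. Integrating over $z$ gives $\|A^*f\|^2\ge cq_j\sum_vb_v^2$. Thus $\kappa_{3j}\ge cq_j^2$, and $\lambda_{3j}/\kappa_{3j}\to0$. ∎

### Proof of Theorem 3

The hypotheses imply (4) and (5). By Theorems 1 and 2, it suffices to prove the claim for $\kappa_\ell$.

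*Step 1: Tails.* Put $e(x):=\mu(x)-Mx$. Iteration gives $W_0=G+H$, where

$$G:=\sum_{t\ge1}M^tU_{1-t}\sim N(0,\Omega),\qquad H:=\sum_{t\ge0}M^te(X_{-t}).$$

Since $e(x)=o(|x|)$ and $X_0$ is sub-Gaussian, Jensen's inequality gives $\mathbb E\exp(s|H|^2)<\infty$ for every $s$. For fixed $\varepsilon\in(0,1)$, the event $\{|H|>\varepsilon|y|\}$ thus has probability $O(\exp(-s|y|^2))$ for every $s$. Off this event,

$$(1-\varepsilon)|y-G|^2-\varepsilon|y|^2\le|y-W_0|^2\le(1+\varepsilon)|y-G|^2+2\varepsilon|y|^2.$$

Insert these bounds in $\mathbb E\phi_\delta(y-W_0)$, evaluate the Gaussian integrals, and let $\varepsilon\downarrow0$. For each fixed $\delta>0$, we obtain

$$\log(\nu*\phi_\delta)(y)=-\tfrac12y^\top(\delta I+\Omega)^{-1}y+o(|y|^2).\tag{16}$$

The case $\delta=1$ describes $\psi$.

Brouwer's theorem, applied to $x\mapsto M^{-1}(w-e(x))$ on a large ball, shows that $\mu$ is onto. Every preimage of $w$ has the form $M^{-1}w+o(|w|)$. If $L$ is the Lipschitz constant of $\mu$, then every Borel set $E$ satisfies

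$$\operatorname{Leb}(E)\le L^k\operatorname{Leb}(\mu^{-1}E).$$

Combine these facts with (16) and the identity $\Omega=M(I+\Omega)M^\top$. They show that $\nu$ dominates a measure with density $\exp(-\frac12w^\top\Omega^{-1}w-o(|w|^2))$, bounded below on bounded sets.

*Step 2: Comparison with Gaussian operators.* For measures $\sigma$ and $\tau$, let $\mathcal K(s,\sigma,\tau):L_2(\tau)\to L_2(\sigma)$ be the operator

$$h\mapsto\int\phi_s(y-\cdot)h(y)\,\tau(dy).$$

Its singular values increase with $\sigma$ and, on taking adjoints, with $\tau$. The operator $\Gamma_0$ differs by rank one from $\mathcal K^*\mathcal K$, where $\mathcal K:=\mathcal K(1,\nu,\psi)$. So the $\kappa_\ell$ interlace the squared singular values of $\mathcal K$.

Define

$$\sigma_\theta(dw):=\exp\big(-\tfrac\theta2w^\top\Omega^{-1}w\big)\,dw,\qquad\tau_\theta(dy):=\exp\big(-\tfrac\theta2y^\top(I+\Omega)^{-1}y\big)\,dy.$$

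If $\theta>1$, Step 1 gives $\nu\ge c\sigma_\theta$ and $\psi\ge c\tau_\theta$. The singular values of $\mathcal K$ are then at least a constant times those of $\mathcal K(1,\sigma_\theta,\tau_\theta)$.

If $\theta<1$ and $\delta$ is small enough, (16) gives $\nu*\phi_\delta\le C\sigma_\theta$ and $\psi\le C\tau_\theta$. Also $\phi=\phi_\delta*\phi_{1-\delta}$, and Jensen's inequality gives

$$\int(\phi_\delta*g)^2\,d\nu\le\int g^2\,d(\nu*\phi_\delta).$$

The singular values of $\mathcal K$ are then at most a constant times those of $\mathcal K(1-\delta,\sigma_\theta,\tau_\theta)$.

*Step 3: Counting.* In an orthonormal eigenbasis of $\Omega$, the operator $\mathcal K(s,\sigma_\theta,\tau_\theta)$ is a tensor product of $k$ scalar operators. After passing to Lebesgue measure and rescaling both variables, the $i$th factor has a kernel proportional to

$$\exp\big(wy-\tfrac12(w^2+y^2)\cosh\tilde\omega_i\big),\qquad\cosh^2\tilde\omega_i=\Big(1+\frac{s\theta}{2v_i}\Big)\Big(1+\frac{s\theta}{2(1+v_i)}\Big).$$

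By Mehler's formula, its singular values are a constant times $\exp(-j\tilde\omega_i)$ for $j=0,1,\dots$. The squared singular values of the product are therefore a constant times $\exp(-2\sum_ij_i\tilde\omega_i)$.

The number of indices with $2\sum_ij_i\tilde\omega_i\le t$ is asymptotic to $t^k/(k!\prod_i2\tilde\omega_i)$. As $s\theta\to1$, each $\tilde\omega_i$ tends to the $\omega_i$ in (6). Inverting the counting function and using Step 2 completes the proof. ∎

### Proof of Theorem 4

Theorem 2 applies. We show that

$$\rho_1\cdots\rho_m\le a^{m(m+1)/2}\qquad(m\ge1).\tag{17}$$

The argument combines interpolation along the heat flow, as used for the first canonical correlation by Klartag and Ordentlich (2024), with the contraction principle for spectra in Milman (2018).

Put $v:=a^2/(1-a^2)$ and $\nu_t:=\nu*\phi_t$, with $\nu_0:=\nu$. The map $F_T(0,\cdot)$ is $\sqrt v$-Lipschitz, and $F_T(0,U)$ converges in law to $\nu$. Thus $\nu_t$ is a weak limit of laws of $\sqrt{v+t}$-Lipschitz functions of standard Gaussian vectors.

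Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell (1975)) states that the $r$-neighborhood of a set of measure $\Phi(s)$ has measure at least $\Phi(s+r)$. For $t>0$, the distribution function $N_t$ of $\nu_t$ is continuous and strictly increasing, so the inequality passes to the limit and gives

$$\Phi^{-1}\big(N_t(y+r\sqrt{v+t})\big)\ge\Phi^{-1}(N_t(y))+r\qquad(r\ge0).$$

Hence the map $\zeta:=N_t^{-1}\circ\Phi$, which carries $N(0,1)$ to $\nu_t$, is $\sqrt{v+t}$-Lipschitz.

Suppose $g_1,\dots,g_m$ are smooth, Lipschitz, centered, and orthonormal in $L_2(\nu_t)$. Then the $g_i\circ\zeta$ are centered and orthonormal under $N(0,1)$. Expansion in Hermite polynomials shows that the mean squares of their derivatives sum to at least $1+\dots+m$. Therefore

$$\sum_{i=1}^m\int(g_i')^2\,d\nu_t\ge\frac{m(m+1)}{2(v+t)}.\tag{18}$$

Take linearly independent $f_1,\dots,f_m\in\mathcal H_0$, each a constant plus a smooth function of compact support. Put $f_{i,t}:=f_i*\phi_{1-t}$, with $f_{i,1}:=f_i$. Let $\mathsf G(t)$ be the Gram matrix of the $f_{i,t}$ in $L_2(\nu_t)$. It is continuous on $[0,1]$ and nonsingular for $t>0$.

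For a Brownian motion $(B_t)$ independent of $W_0$, each $f_{i,t}(W_0+B_t)$ is a martingale with mean zero. Itô's isometry gives

$$\mathsf G_{ij}'(t)=\int f_{i,t}'f_{j,t}'\,d\nu_t.$$

Applying (18) to an orthonormal basis of the span of the $f_{i,t}$ yields

$$\frac d{dt}\log\det\mathsf G(t)=\operatorname{tr}\big(\mathsf G(t)^{-1}\mathsf G'(t)\big)\ge\frac{m(m+1)}{2(v+t)}.$$

Since $v/(v+1)=a^2$, integration gives $\det\mathsf G(0)\le a^{m(m+1)}\det\mathsf G(1)$. Here $\mathsf G(1)$ and $\mathsf G(0)$ are the Gram matrices in $\mathcal H$ of the $f_i$ and the $Pf_i$. By density, the supremum of the ratio of their determinants is $(\rho_1\cdots\rho_m)^2$. This proves (17).

The function $x\mapsto\log[(1+e^x)/(1-e^x)]$ is increasing and convex on $(-\infty,0)$. By (17) and weak majorization,

$$\sum_{j=1}^m\log\frac{1+\rho_j}{1-\rho_j}\le\sum_{j=1}^m\log\frac{1+a^j}{1-a^j}.$$

This gives the first claim. Taking $m=1$ and $m\to\infty$ gives (7).

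If $\mu(x)=qx$, then $P$ is self-adjoint on $\mathcal H_0$, with Hermite eigenfunctions and eigenvalues $q^j$ for $j\ge1$. Hence $\mathcal F=\mathcal H_0$, and

$$\Delta=\prod_{j\ge1}\frac{1-q^{2j}}{(1-q^j)^2}=\frac1{\vartheta(q)}.$$

For $q=a$, the sum in (7) is at least $\log\Delta=-\log\vartheta(a)$, so equality holds. ∎
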